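# How Many Factors Does an Interaction Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor analysis for interactions (FIN) regresses an outcome on a quadratic function of the latent factors behind a set of correlated exposures. The number of factors is usually chosen from the exposures alone, although a factor with no loadings can still modify the effects of the others. We determine how many such factors must be retained. If the loadings have rank $r$, the worst-case number of additional factors needed to reproduce the joint law within total variation $\varepsilon$ is
$$\min\Big\{\varepsilon^{-2},\ \frac{r+2}{\log(r+2)}\,\log\frac1\varepsilon\Big\},$$
up to universal constants. Nothing is assumed about the number of exposures, the true number of factors, or the size of the coefficients. The case $r=0$ shows that every quadratic polynomial of a Gaussian vector is within $\varepsilon$ in law of one in $O(\log(1/\varepsilon))$ variables, where earlier bounds were polynomial in $1/\varepsilon$. The main tool is a quadrature rule for quadratic forms: $L$ variables always suffice to match $2L+1$ moments.

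## 1 Introduction

Latent factors are a convenient way to study interactions among correlated exposures. In the FIN model of Ferrari and Dunson (2019), the exposures are linear in $k$ Gaussian factors and the outcome is quadratic in them. Those authors choose $k$ to account for 90% of the variation in the exposures. Their Proposition 2 supports this choice by bounding the Kullback–Leibler cost of using too few factors.

That bound concerns only the law of the exposures. A factor that is irrelevant to the predictors can matter for the response, as is well known in the linear case (Hahn et al., 2013). There, however, a factor with zero loadings is simply absorbed into the Gaussian error. With interactions it can act as an unmeasured effect modifier, and there may be arbitrarily many such factors, all equally important. We ask how many of them a model has to keep.

Existing results either rely on decaying coefficients or give polynomial bounds. Tsukamoto and Sugasawa (2026) obtain a geometric truncation error for FIN under priors that shrink successive factors geometrically. For a single Gaussian quadratic polynomial, De et al. (2013) reduce to $\tilde O(\varepsilon^{-4})$ variables in Kolmogorov distance. Jones (2026, Lemma 3.1) uses $O(\varepsilon^{-2})$ variables in Wasserstein distance for the second chaos. Both keep the large eigenvalues and replace the others by a normal variable. The reduction of Ghazi et al. (2017), which preserves correlations in any fixed degree, is also polynomial in $1/\varepsilon$. Kane (2014) obtains polylogarithmic bounds in degree two for a different resource, the seed length of a pseudorandom generator.

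We also keep the large eigenvalues, but we replace the others by a few new factors that match many moments. Moment matching is a standard way to compress mixtures (Ghosal and van der Vaart, 2001), and Hackmann and Kuznetsov (2016) apply Gaussian quadrature to Lévy exponents of the kind used below. The difficulty here is to remain inside the model. Familiar approximations to quadratic forms use fractional degrees of freedom or mixtures (Liu et al., 2009; Lindsay et al., 2000), whereas each factor carries exactly one degree of freedom. We handle this constraint by a fixed point argument and prove matching lower bounds. To our knowledge, the logarithmic rate is new even without exposures.

*Section 2* describes the model and the reduction. *Section 3* gives the error bounds and their optimality. *Section 4* contains two examples, and *Section 5* discusses limitations. Proofs are in the *Appendix*.

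## 2 Model

### 2.1 Model and Properties

For exposures $X\in\mathbb R^p$ and an outcome $y$, the FIN model with $k$ factors is
$$y=\mu+\eta^T\omega+\eta^T\Omega\eta+e_y,\qquad X=\Lambda\eta+e. \tag{1}$$
Here $\eta\sim N_k(0,I)$, $e\sim N_p(0,\Psi)$ and $e_y\sim N(0,\sigma^2)$ are independent, $\Omega$ is symmetric, $\Psi$ is diagonal and positive definite, and $\sigma^2>0$. Unlike Ferrari and Dunson we retain the intercept, because $\mathbb Ey=\mu+\operatorname{tr}\Omega$ and our reduction changes the trace. We allow $k>p$. Write $P_\Theta$ for the law of $(X,y)$, and $\Theta_0$ for a true parameter with $k_0$ factors.

Suppose that $\Lambda_0$ has rank $r$. After a rotation, $\eta=(u,w)$ with $u\in\mathbb R^r$, $w\in\mathbb R^K$, $K=k_0-r$ and $X=\Lambda_1u+e$. We call the coordinates of $w$ *silent* factors. Diagonalizing their block of $\Omega$ gives
$$y=g(u)+\sum_{j=1}^K\Big\{(B_j^T\bar u)\,w_j+\frac{d_j}{2}(w_j^2-1)\Big\}+e_y,\qquad \bar u=(1,u^T)^T, \tag{2}$$
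where $g$ is quadratic and $B_j\in\mathbb R^{r+1}$. Conversely, every expression (2) defines a FIN model with $r+K$ factors.

Given $u$, the sum in (2) has the form
$$G(b,d)=\sum_j\Big\{b_jw_j+\frac{d_j}{2}(w_j^2-1)\Big\}.$$
Let $n_d(x)$ be the number of $j$ for which $x$ lies strictly between $0$ and $d_j$, and define the measure
$$\nu_{b,d}=\sum_jb_j^2\,\delta_{d_j}+|x|\,n_d(x)\,dx. \tag{3}$$
For a finite positive measure $\nu$ with compact support, let $F_\nu$ be the law with characteristic function
$$\widehat F_\nu(t)=\exp\Big\{-\frac{t^2}{2}\int\frac{\nu(dx)}{1-itx}\Big\}. \tag{4}$$
This law exists. A point mass at zero gives a normal law, a point mass elsewhere gives a centered compound Poisson law with exponential jumps, and general $\nu$ follow by convolution and limits; see Bondesson (1992) for related classes. We have $F_{\nu+\nu'}=F_\nu*F_{\nu'}$. The mean of $F_\nu$ is zero, and its cumulant of order $l+2$ is $\frac12(l+2)!\int x^l\,d\nu$.

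The law of $G(b,d)$ is $F_{\nu_{b,d}}$. Indeed, one summand has log characteristic function
$$-\frac{t^2b^2}{2(1-itd)}-\frac{\log(1-itd)+itd}{2}=-\frac{t^2}{2}\Big\{\frac{b^2}{1-itd}+\int_0^d\frac{x\,dx}{1-itx}\Big\}.$$

### 2.2 Moment Matching

Gaussian quadrature replaces a measure by $L$ atoms with the same moments of orders $0,\dots,2L-1$. It does not apply directly to (3), because every atom at $d_j$ must be accompanied by the density $|x|$ between $0$ and $d_j$. The first proposition shows that this constraint costs nothing.

**Proposition 1.** *For any $b,d\in\mathbb R^K$ and $L\ge1$, there are $\tilde b,\tilde d\in\mathbb R^L$ with $\|\tilde d\|_\infty\le\|d\|_\infty$ such that $\nu_{b,d}$ and $\nu_{\tilde b,\tilde d}$ have the same moments of orders $0,\dots,2L-1$. Equivalently, $G(b,d)$ and $G(\tilde b,\tilde d)$ have the same first $2L+1$ moments.*

Up to rotation, a quadratic polynomial in $L$ variables has exactly $2L+1$ parameters, so one moment is matched per parameter. In (2) the moments must match for all $u$ at once. For this we concentrate the dependence on $u$ in a few factors, leaving the $d_j$ unchanged.

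**Proposition 2.** *For any $d\in\mathbb R^K$, $B_1,\dots,B_K\in\mathbb R^s$ and $J\ge1$, there are $\tilde B_1,\dots,\tilde B_K\in\mathbb R^s$, at most $Js$ of them nonzero, such that*
$$\sum_jd_j^{\,l}\tilde B_j\tilde B_j^T=\sum_jd_j^{\,l}B_jB_j^T,\qquad l=0,\dots,J-1.$$

### 2.3 Reduction Algorithm

**Algorithm 1.** Fix integers $N,J\ge1$, and leave $\Lambda_1$, $\Psi$, $\sigma^2$ and $g$ unchanged.

*Step 1.* Order the silent factors by decreasing $|d_j|$ and keep the first $N$ as they are. If $K\le N$, stop.

*Step 2.* Apply *Proposition 2*, with $s=r+1$, to the remaining factors.

*Step 3.* Among these, the factors with $\tilde B_j=0$ contribute a sum $G(0,d')$ that does not involve $u$. Replace it by $\lceil J/2\rceil$ factors using *Proposition 1*.

The output has at most $N+J(r+2)$ silent factors. For every $u$, Steps 2 and 3 preserve the moments of (3) of order below $J$. Hence the first $J+1$ conditional moments of $y$ given $u$, and therefore given $X$, are unchanged. In particular, the induced main effects and interactions are reproduced exactly, as is the law of $X$.

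## 3 Properties of the Model

The factors kept in Step 1 smooth the distribution at the scale of those that are replaced. This turns agreement of moments into closeness in total variation (TV), with no help from the error $e_y$.

**Proposition 3.** *Let $\Delta=14J\,(54J/N)^{J/2}$.*

*(i) Let $F$ be the law of $G(b,d)$, where at least $N$ of the $|d_j|$ are at least $\delta\ge0$. If the positive measures $\nu$ and $\tilde\nu$ on $[-\delta,\delta]$ have the same moments of orders $0,\dots,J-1$, then $\mathrm{TV}(F*F_\nu,F*F_{\tilde\nu})\le\Delta$.*

*(ii) For every $u$, Algorithm 1 changes the conditional law of $y$ by at most $\Delta$ in total variation. The same bound holds for the law of $(X,y)$.*

Put $\rho=r+2$ and take $N=54\rho J$. The reduced model has
$$k\le r+55\rho J,\qquad \Delta=14J\rho^{-J/2}\le30\rho^{-J/4}. \tag{5}$$
The bound is pointwise in $u$. It therefore also covers the version of FIN in which $q$ observed covariates, of any distribution, interact with the factors: append them to $\bar u$ and put $\rho=r+q+2$.

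We now state the main result. Let $m(r,\varepsilon)$ be the smallest $m$ with the following property: for every $p$, every $k_0$ and every $\Theta_0$ with loadings of rank $r$, some $\Theta$ with at most $r+m$ factors satisfies $\mathrm{TV}(P_{\Theta_0},P_\Theta)\le\varepsilon$. The approximating model may change all the parameters, including the rank of the loadings.

**Proposition 4.** *There are universal constants $c,C,\varepsilon_0>0$ such that, for all $r\ge0$ and $0<\varepsilon\le\varepsilon_0$,*
$$c\,M\le m(r,\varepsilon)\le C\,M,\qquad M=\min\Big\{\varepsilon^{-2},\ \frac{r+2}{\log(r+2)}\log\frac1\varepsilon\Big\}.$$

There are two regimes. Until the number $m$ of additional factors is comparable with $r$, the worst-case error is of order $m^{-1/2}$. After that, each further block of order $r$ factors divides it by a power of $r+2$.

For a sample of size $n$, take $\varepsilon=n^{-2}$. However large $k_0$ is, some model with $r+O(\rho\log n/\log\rho)$ factors then gives the whole sample a law within $1/n$ of the truth.

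Under misspecification, the relevant quantity for the posterior is the smallest Kullback–Leibler divergence from the truth. The next result bounds it without any assumption on the rank of $\Lambda_0$.

**Proposition 5.** *Let $v_1\ge v_2\ge\cdots$ be the eigenvalues of $\Lambda_0^T\Psi_0^{-1}\Lambda_0$. For all $0\le r\le k_0$ and $J\ge1$, some $\Theta$ with at most $r+55(r+2)J$ factors satisfies*
$$\mathrm{KL}(P_{\Theta_0},P_\Theta)\le\frac12\sum_{j>r}v_j+30\,\frac{\operatorname{Var}(y)}{\sigma_0^2}\,(r+2)^{-J/8}.$$

When $\Psi_0$ is a multiple of the identity, the first term is half the bound that Ferrari and Dunson give for the exposures with $r$ factors. The second term is the cost of including the outcome, and it does not depend on $k_0$.

## 4 Examples

Let $y=\frac12\sum_{j\le K}(w_j^2-1)+e_y$, so that all silent factors are equally important. Keeping $m$ of them and moving the rest into the Gaussian error retains only a fraction $m/K$ of the third cumulant. By contrast, the single factor $\tilde bw+\frac z2(w^2-1)$ matches the first three moments of the sum exactly when
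$$3z-z^3/K=2,\qquad \tilde b^2=(K-z^2)/2,$$
and the first equation has a root in $(2/3,1]$. The new factor has a large main effect, although none of the original factors had one. It is therefore not obtained by selecting or rotating them.

Next let $y=r^{-1/2}\sum_{j\le r}u_jw_j+e_y$, so that each loaded factor has its own random slope. The conditional variance depends on $u$ through $\|u\|^2/r$, while $m$ silent factors can make it depend on only $m$ linear forms in $u$. Models of this type give the lower bound in the regime $m\asymp\varepsilon^{-2}$.

## 5 Discussion

The rank of the loadings does not bound the number of factors needed to represent a quadratic outcome exactly. It does determine the worst-case number needed at any given accuracy. The first example also suggests caution in interpreting a fitted factor with negligible loadings, since it may stand in for many others.

Our constants are too large to serve as a numerical rule, and the proofs of *Propositions 1* and *2* establish existence without bounding the computational cost. The results concern approximation; we have not derived posterior contraction rates. We also leave open the leading constant in *Proposition 4* and the extension to higher order interactions, for which representation (4) is unavailable.

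## Appendix

### Proof of Proposition 1

We use the following facts (Szegő, 1975, Chapter 3). Let a finite positive measure have compact support containing more than $L$ points. Its monic orthogonal polynomial $\pi$ of degree $L$ has simple zeros, lying in the convex hull of the support. There are positive weights at these zeros that reproduce the moments of orders $0,\dots,2L-1$. The ordered zeros depend continuously on the moments, since the coefficients of $\pi$ solve a nonsingular Hankel system.

Append $2L$ zero coordinates to $b$ and $d$. By a small perturbation we may assume that
$$b_j\ne0\ \text{ for all }j,\qquad d_1>\dots>d_K,\qquad d_L>0>d_{K-L+1}.$$
The general case follows by taking a convergent subsequence, because $\|\tilde b\|^2$ is at most the mass of $\nu_{b,d}$.

Consider the compact convex set
$$\mathcal Z=\{z\in\mathbb R^L:\ z_1\ge\dots\ge z_L,\ \ d_{K-L+j}\le z_j\le d_j\text{ for all }j\}.$$
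For $z\in\mathcal Z$ we have $n_z\le n_d$. Hence
$$\lambda_z=\nu_{b,d}-|x|\,n_z(x)\,dx$$
is a positive measure on $[d_K,d_1]$ with $K>L$ atoms. Let $\xi_1>\dots>\xi_L$ be its quadrature nodes, and let $T_j(z)$ be the point of $[d_{K-L+j},d_j]$ nearest to $\xi_j$. Both endpoints decrease with $j$, so $T$ maps $\mathcal Z$ continuously into itself. By Brouwer's theorem it has a fixed point $z$.

We claim that $\xi=z$ at this point. Suppose that $\xi_j>d_j$ for some $j$, and take the smallest such $j$. Then $j\ge2$, because $\xi_1\le d_1$. By minimality $0<\xi_{j-1}\le d_{j-1}$, so
$$0<d_j=z_j<\xi_j<\xi_{j-1}=z_{j-1}\le d_{j-1}.$$
On the interval $I=(\xi_j,\xi_{j-1})$, both $n_d$ and $n_z$ equal $j-1$, and there is no atom. Thus $\lambda_z(I)=0$.

On the other hand, $\pi$ is orthogonal to polynomials of degree $L-2$, so
$$\int\frac{\pi(x)^2}{(x-\xi_j)(x-\xi_{j-1})}\,\lambda_z(dx)=0.$$
The integrand is a polynomial that is nonnegative outside $I$ and vanishes at only $L$ points. Since $\lambda_z$ has more than $L$ atoms and no mass in $I$, the integral is positive, a contradiction. Reflecting $x\mapsto-x$ rules out $\xi_j<d_{K-L+j}$.

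Therefore $\xi=z$. Set $\tilde d=z$ and let $\tilde b_j^2$ be the quadrature weights of $\lambda_z$. Adding $|x|n_z(x)\,dx$ to both $\lambda_z$ and $\sum_j\tilde b_j^2\delta_{z_j}$ gives the result. ∎

### Proof of Proposition 2

Assume $K>Js$, as otherwise there is nothing to prove. The equation for $l=0$ fixes $\sum_j\|\tilde B_j\|^2$, and having at most $Js$ nonzero vectors is a closed condition. It therefore suffices to treat a dense set of $(d,B)$. Take the $d_j$ distinct, and define
$$\mathcal M(B)=\Big(\sum_jd_j^{\,l}B_jB_j^T\Big)_{0\le l<J},$$
with values in the space of $J$-tuples of symmetric matrices.

A linear functional of $\mathcal M(B)$ has the form $\sum_jB_j^TP(d_j)B_j$, where $P$ is a symmetric matrix polynomial of degree below $J$. Thus $B$ is a critical point of $\mathcal M$ exactly when some nonzero $P$ satisfies $P(d_j)B_j=0$ for all $j$. If every coordinate vector occurs $J$ times among the $B_j$, each column of such a $P$ has $J$ zeros, forcing $P=0$. So some point is not critical.

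Since $\mathcal M$ is polynomial, the noncritical points form a dense open set, on which $\mathcal M$ is an open map. By Sard's theorem, $\mathcal M(B)$ is a regular value for a dense set of $B$.

For such a $B$, minimize $\sum_jd_j^J\|\tilde B_j\|^2$ over the compact set $\{\tilde B:\mathcal M(\tilde B)=\mathcal M(B)\}$. Lagrange multipliers give a $P$ of degree below $J$ with
$$\{d_j^JI-P(d_j)\}\tilde B_j=0\quad\text{for all }j.$$
If $\tilde B_j\ne0$, then $d_j$ is a root of $\det\{x^JI-P(x)\}$. This polynomial is monic of degree $Js$, and the $d_j$ are distinct. ∎

### Proof of Proposition 3

*(i)* If $\delta=0$ then $\nu=\tilde\nu$. Otherwise rescale so that $\delta=1$. We may assume $N\ge54J\ge8(J+2)$, since otherwise $\Delta>1$. For some $N_++N_-=N$,
$$\nu_{b,d}\ \ge\ \nu_*:=|x|\,\{N_+1_{(0,1)}(x)+N_-1_{(-1,0)}(x)\}\,dx.$$
So $F_{\nu_*}$ is a convolution factor of $F$, and it suffices to take $F=F_{\nu_*}$.

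Let $V$ be the common mass of $\nu$ and $\tilde\nu$. For $0\le\theta\le1$, put $\nu_\theta=\nu_*+(1-\theta)\nu+\theta\tilde\nu$, which has mass $S=V+N/2$. The measure $\lambda=\nu_\theta/(J+2)$ has mass $a^2=S/(J+2)$. It dominates $(8/N)\nu_*$, which has mass $4$. By (4) and $e^{-x}\le(1+x/2)^{-2}$, the function $\varphi=\widehat F_\lambda$ satisfies
$$|\varphi(t)|\le(1+t^2)^{-2}\exp\Big\{-\frac{(a^2-4)t^2}{2(1+t^2)}\Big\}\le(1+a^2t^2/4)^{-2}.$$
Also $(\log\varphi)''=-\int(1-itx)^{-3}\lambda(dx)$ and $(\log\varphi)'(0)=0$, so $|\varphi'|\le a^2|t||\varphi|$. Hence $|(t\varphi)'|\le4(1+a^2t^2/4)^{-1}$, and
$$\|t\varphi\|_2^2\le\frac{\pi}{2a^3},\qquad\|(t\varphi)'\|_2^2\le\frac{16\pi}{a}.$$

Carlson's inequality states that $\|h\|_1^2\le2\pi\|h\|_2\|xh\|_2=\|\hat h\|_2\|\hat h'\|_2$. Applied to the derivative of the density $f$ of $F_\lambda$, it gives $\|f'\|_1\le3/a$. The density $p_\theta$ of $F_{\nu_\theta}$ is the $(J+2)$-fold convolution of $f$. Placing one derivative on each factor,
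$$\|p_\theta^{(J+2)}\|_1\le\{9(J+2)/S\}^{(J+2)/2}.$$

Because the moments of order below $J$ agree,
$$\partial_\theta\hat p_\theta(t)=\frac12(it)^{J+2}\,\hat p_\theta(t)\int\frac{x^J\,(\tilde\nu-\nu)(dx)}{1-itx}.$$
Each $(1-itx)^{-1}$ is a characteristic function, so the last integral is the Fourier transform of a signed measure of norm at most $2V$. Integrating over $\theta$, and using $V\le S$ and $S\ge N/2$,
$$\tfrac12\|p_1-p_0\|_1\le\frac V2\Big\{\frac{9(J+2)}{S}\Big\}^{(J+2)/2}\le\frac{9(J+2)}2\Big\{\frac{18(J+2)}N\Big\}^{J/2}\le\Delta.$$

*(ii)* Fix $u$ and let $\delta=\max_{j>N}|d_j|$. Steps 2 and 3 keep the measure (3) of the remaining factors supported in $[-\delta,\delta]$. Apply *(i)*, with $F$ the law contributed by the first $N$ factors. In both models $(u,X)$ has the same law, and $y$ is independent of $X$ given $u$. This gives the joint bound. ∎

### Proof of Proposition 4: upper bound

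Write $R=\log(1/\varepsilon)/\log\rho$, so that $M=\min(\varepsilon^{-2},\rho R)$. By (5), $m(r,\varepsilon)\le C\rho(1+R)$. We show next that $m(r,\varepsilon)\le C\varepsilon^{-2}$.

Keep the $N\ge3$ silent factors with the largest $|d_j|$. Given $u$, replace the sum over the others by a centered normal variable with the same variance $V(u)$. By *Proposition 3(i)* with $J=1$, this costs at most $14(54/N)^{1/2}$. After a rotation of $u$, a singular value decomposition gives
$$V(u)=c_0+\sum_{j=1}^r(s_ju_j+\beta_j)^2,\qquad c_0\ge0,\quad s_1\ge\dots\ge s_r\ge0.$$
Let $V_1$ be the sum of the first $\min(N,r)$ squares, $V_2=V-V_1$ and $\bar V=\mathbb EV_2$. The conditional law $N(0,V_1+\bar V)$ is realized by at most $N$ new silent factors, together with an increase of $\sigma^2$ by $\bar V$.

This second replacement is exact if $r\le N$ or $s_{N+1}=0$. Otherwise put $s=s_{N+1}$. Then
$$\operatorname{Var}V_2=\sum_{j>N}(2s_j^4+4s_j^2\beta_j^2)\le4s^2\bar V,$$
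while $V_1$ is independent of $V_2$ and stochastically dominates $s^2\chi_N^2$. Bounding the ratio of the densities gives $\mathrm{TV}\{N(0,a),N(0,b)\}\le|a-b|/b$. The cost is therefore at most
$$\mathbb E\frac{|V_2-\bar V|}{V_1+\bar V}\le\mathbb E\frac{2s\bar V^{1/2}}{s^2\chi_N^2+\bar V}\le\mathbb E(\chi_N^2)^{-1/2}\le(N-2)^{-1/2}.$$
So $2N$ silent factors give error $O(N^{-1/2})$.

If $R\ge1/2$, the two bounds give $m\le CM$. If $R<1/2$, then $e\le\varepsilon^{-2}<\rho$ for small $\varepsilon_0$. Monotonicity of $x/\log x$ then gives $\varepsilon^{-2}\le2\rho R$, so the second bound suffices. ∎

### Proof of Proposition 4: lower bound

*Step 1: a matrix estimate.* For $r\ge1$ and $L\ge2$, let $\theta_j=j/(rL^2)$, $j=1,\dots,L$. For $h\in\{0,L\}$, let $Q_h$ be the $L\times L$ matrix with entries $(1+x_a\theta_j)^{-1}$, where $x_a=h+a$. We claim that, in operator norm,
$$\|Q_h^{-1}\|\le(400r)^L. \tag{6}$$

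Suppose that $\|Q_h\alpha\|_\infty\le1$, and put
$$f(x)=\prod_l(1+x\theta_l)\sum_j\frac{\alpha_j}{1+x\theta_j}.$$
This polynomial has degree below $L$. Since $1+x_a\theta_j\le3$, we have $|f(x_a)|\le3^L$. Lagrange interpolation at the $x_a$ gives
$$|\alpha_j|\prod_{l\ne j}|\theta_j-\theta_l|=\theta_j^{L-1}|f(-1/\theta_j)|\le\sum_{a=1}^L\frac{3^L\,3^{L-1}}{(a-1)!\,(L-a)!}=\frac{3^L6^{L-1}}{(L-1)!}.$$
The product on the left is at least $(L-1)!\,(2rL^2)^{1-L}$. As $L^{L-1}/(L-1)!\le e^L$, we obtain $|\alpha_j|\le(36e^2r)^L$. Multiplying by $\sqrt L$ gives (6).

*Step 2: characteristic functions.* For any FIN model, put $D=2\Omega$ and $\ell(s,t)=-2\log|\mathbb Ee^{is^TX+ity}|$. A Gaussian integral gives
$$\ell(s,t)=\tfrac12\log\det(I+t^2D^2)+s^T\Psi s+\sigma^2t^2+(\Lambda^Ts+t\omega)^T(I+t^2D^2)^{-1}(\Lambda^Ts+t\omega). \tag{7}$$
Suppose that another model, marked with a tilde, is within $\varepsilon\le e^{-3L}/4$ in total variation. The two characteristic functions differ by at most $2\varepsilon$, so
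$$|\ell-\tilde\ell|\le\tau:=8e^{3L}\varepsilon\qquad\text{wherever }\ell\le6L. \tag{8}$$

*Step 3: the logarithmic bound for $r\ge1$.* Take $p=r$, $k_0=rL$, unit error variances, and
$$X_a=L^{-1/2}\sum_{j=1}^L\eta_{aj}+e_a,\qquad y=\frac12\sum_{a=1}^r\sum_{j=1}^L\theta_j^{1/2}(\eta_{aj}^2-1)+e_y.$$
Here $\Lambda\Lambda^T=I_r$ and $\operatorname{tr}D^2\le1$. Thus $\ell\le6L$ for $\|s\|\le1$ and $t^2\le2L$. In any model, (7) gives
$$\tfrac12\{\ell(s,t)+\ell(-s,t)\}-\ell(0,t)=s^TH(t^2)s,\qquad H(x)=\Psi+\Lambda(I+xD^2)^{-1}\Lambda^T.$$
By (8), $\|H(x)-\tilde H(x)\|\le2\tau$ for $0\le x\le2L$.

We use the Loewner matrix of realization theory (Anderson and Antoulas, 1990). This is the $rL\times rL$ matrix $W$ with blocks
$$W_{ab}=\frac{H(a)-H(L+b)}{L+b-a}=\Lambda(I+aD^2)^{-1}D^2\{I+(L+b)D^2\}^{-1}\Lambda^T,\qquad 1\le a,b\le L.$$
The factorization shows that its rank is at most the number of factors. We also have $\|W-\tilde W\|\le4L\tau$.

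For the true model, $W=L^{-1}\{Q_0\operatorname{diag}(\theta)Q_L^T\}\otimes I_r$. By (6), its smallest singular value is at least $r^{-1}L^{-3}(400r)^{-2L}$. If the approximating model has fewer than $rL$ factors, then $\tilde W$ is singular, and so
$$32Le^{3L}\varepsilon\ge r^{-1}L^{-3}(400r)^{-2L}.$$

*Step 4: the logarithmic bound for $r=0$.* Use Step 1 with $r=1$. Let $\gamma=400^{-L}/L$ and solve $(Q_0\alpha)_a=(-1)^a\gamma$. By (6), $\|\alpha\|_1\le1$. Consider two true models with $\Lambda=0$, $\sigma^2=1$ and $y=G(b^\pm,d)+e_y$, where
$$d_j^2=\theta_j,\qquad (b_j^\pm)^2=\max(\pm\alpha_j,0).$$
Write $\ell_\pm(x)$ for $\ell(0,\sqrt x)$ in these models. For $a=1,\dots,L$, formula (7) gives $\ell_\pm(a)\le6L$ and $\ell_+(a)-\ell_-(a)=(-1)^aa\gamma$.

Suppose that both models can be approximated within $\varepsilon$ using $m$ factors, and that $2\tau<\gamma$. Then $\tilde\ell_+-\tilde\ell_-$ alternates in sign at $1,\dots,L$. Its derivative is not identically zero and has at least $L-2$ zeros. By (7), this derivative is a rational function, bounded at infinity, with denominator of degree at most $4m$. Hence $4m\ge L-2$.

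Steps 3 and 4 together give a universal constant $A\ge1$ such that, for all $r\ge0$ and $L\ge2$,
$$\varepsilon<\rho^{-AL}\quad\Longrightarrow\quad m(r,\varepsilon)\ge\rho(L-2)/8. \tag{9}$$

*Step 5: the polynomial bound.* We show that, for a universal $c_1\in(0,1/2]$ and every integer $h$,
$$1\le h\le r/2,\quad\varepsilon<c_1h^{-1/2}\quad\Longrightarrow\quad m(r,\varepsilon)>h. \tag{10}$$
For the moment allow error variances to vanish. Take
$$X=(u,u)\in\mathbb R^{2r},\qquad y=(2h)^{-1/2}\sum_{j\le2h}u_jw_j+e_y,\qquad\sigma^2=1,$$
so that
$$\phi(u):=|\mathbb E(e^{iy}\mid u)|=\exp\Big(-\frac12-\frac1{4h}\sum_{j\le2h}u_j^2\Big).$$

Consider a model with $r+h$ factors within $\varepsilon<1$ of this one. The two Gaussian laws of $X$ are not mutually singular, so they have the same support. Since $\tilde\Psi$ is diagonal, this forces $\tilde\Psi=0$ and $\operatorname{rank}\tilde\Lambda=r$. The approximating model therefore has $h$ silent factors, and its other factors are an invertible linear function of $u$, the first half of $X$.

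By (2), the corresponding modulus $\tilde\phi(u)$ depends on $u$ only through $h$ linear forms. Under the true law of $u$, the average total variation between the two conditional laws of $y$ is at most $2\varepsilon$. Hence $\mathbb E|\phi(u)-\tilde\phi(u)|\le4\varepsilon$.

In the span of the first $2h$ coordinates, choose an $h$-dimensional subspace on which these forms vanish. Let $u'$ be obtained by resampling the component of $u$ in that subspace. Then $\tilde\phi(u')=\tilde\phi(u)$. With $Z,Z'$ independent $\chi_h^2$ variables, Jensen's inequality for the unchanged component gives
$$8\varepsilon\ge\mathbb E|\phi(u)-\phi(u')|\ge e^{-3/4}\,\mathbb E\big|e^{-Z/(4h)}-e^{-Z'/(4h)}\big|.$$
The last expectation is positive for every $h$. Multiplied by $\sqrt h$, it has a positive lower limit, by the central limit theorem and Fatou's lemma. Thus $\varepsilon\ge c_1h^{-1/2}$.

To restore positive variances, give the true model $\Psi=\kappa I$. Suppose that, along a sequence $\kappa\downarrow0$, there were models with $r+h$ factors within a fixed $\varepsilon<c_1h^{-1/2}$. They would all put mass at least $1/4$ on a fixed ball.

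Their coordinates are polynomials of degree at most two in a fixed number of standard normal variables. The coefficients must stay bounded, since otherwise normalizing and passing to a limit would give a nonzero polynomial that vanishes with positive probability. A subsequence of the parameters therefore converges. Total variation is lower semicontinuous under weak convergence, so the limit contradicts the bound just proved. This establishes (10).

*Step 6: conclusion.* If $R\ge6A$, apply (9) with $L=\lceil R/A\rceil-1$ to get $m(r,\varepsilon)\ge\rho R/(16A)$.

If $R<6A$, then $\rho>\varepsilon^{-1/(6A)}$. For small enough $\varepsilon_0$, the integer $h=\lfloor\frac12\min(r,c_1^2\varepsilon^{-2})\rfloor$ is positive and at least a universal multiple of $\min(\rho,\varepsilon^{-2})\ge M/(6A)$. Now apply (10). ∎
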